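# Optimal Bounds for Cheeger's Constant of Markov Chains on Convex Subsets of $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a reversible Markov chain on a convex body of diameter $D$ in $\mathbf R^n$. Suppose its stationary density is at most $Q$, and its stationary flow has density at least $g$ between points at distance at most $D/b$. Yuen proved that Cheeger's constant is at least $(g/Q^2)\,b^{-n-1}$ for integer $b$. For every $n$ and every real $b\ge6$ we replace $b^{-n-1}$ by $\min\{b^{-n},\,c\,2^nb^{-n-1}\}$, where $c>0$ is a small absolute constant. This is optimal up to an absolute factor, and exactly optimal when $6\le b\le c2^n$. Under the same assumptions, the optimal factor for the spectral gap has order $\min\{b^{-n},\,2^nb^{-n-2}\}$.

## 1. Introduction

The convergence of a reversible Markov chain can be controlled by its Cheeger constant (Lawler and Sokal (1988)). On finite spaces, this constant and the spectral gap can be estimated by routing paths between states; see Jerrum and Sinclair (1989) and Diaconis and Stroock (1991). Yuen (1997, Theorem 2.1) carried the method to convex subsets of $\mathbf R^n$. For steps of length $1/b$ times the diameter, he obtained the factor $b^{-n-1}$. Straight paths give $b^{-n-2}$ for the spectral gap; see Yuen (2000) for path bounds on the gap.

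A second approach uses isoperimetry (Lovász and Simonovits (1993)). Kannan, Lovász and Simonovits (1997) bounded the conductance of the ball walk with its rejected steps deleted by $c/(b\sqrt n)$ from below. Restoring those steps costs the smallest probability of moving, which gives $cn^{-1/2}b^{-n-1}$ in the worst case in Yuen's normalization. Diaconis, Lebeau and Michel (2011) treated a fixed domain as the step tends to zero. For recent bounds on Metropolis chains, see Andrieu et al. (2024) and Andrieu and Power (2026).

The factor $b^{-n-1}$ is the product of two costs: $b^{-n}$ for leaving a corner and $b^{-1}$ for crossing the body by small steps. We show that in high dimension these costs do not multiply. For $b\ge6$, the worst case is, up to an absolute factor, either the apex of a cone or the equator of a ball. The gain over Yuen's bound has order $\min\{b,2^n\}$, and no larger gain is possible. To our knowledge the optimal order was not previously known.

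We fix notation below. Section 2 proves the lower bounds, and Section 3 gives the two examples that show they are optimal.

### 1.1. *Basic notations*

Let $S\subset\mathbf R^n$ be a convex body with diameter $D$ and volume $|S|$. Write $B(x,r)$ for the closed ball, $B=B(0,1)$ and $\omega_n=|B|$. The kernel
$$P(x,dy)=\alpha(x)\delta_x(dy)+p_x(y)\,dy$$
is assumed reversible with respect to a probability measure $\pi(dx)=q(x)\,dx$ on $S$. Its Cheeger constant is
$$k=\inf_{0<\pi(A)<1}\frac{\int_AP(x,A^c)\,\pi(dx)}{\pi(A)\pi(A^c)}.$$
Assume that $Q=\operatorname{esssup}q$ is finite. For real $b\ge1$, put
$$g(b)=\operatorname{essinf}\{p_x(y)q(x):x,y\in S,\ 0<|x-y|\le D/b\},\qquad \Gamma=\frac{g(b)|S|}{Q}.$$
Since $Q|S|\ge1$, we have $\Gamma\ge g(b)/Q^2$, with equality when $\pi$ is uniform. Yuen's theorem states that $k\ge g(b)Q^{-2}b^{-n-1}$ for $b\in\mathbf N$.

The letters $c,C$ denote positive absolute constants, whose values may change from line to line.

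### 1.2. *$L^2$ convergence to $\pi$*

Let $\lambda_1$ be the supremum of the spectrum of $P$ on the mean-zero functions in $L^2(\pi)$. Then
$$1-\lambda_1=\inf_f\frac{\frac12\iint(f(x)-f(y))^2p_x(y)q(x)\,dx\,dy}{\operatorname{Var}_\pi f}, \tag{1.1}$$
where it suffices to consider bounded $f$. Restricting to indicator functions gives $k$, so $1-\lambda_1\le k$. Each step of the chain $\frac12(I+P)$ multiplies the $L^2$ distance to $\pi$ by at most $1-\frac12(1-\lambda_1)$.

## 2. Lower Bounds for Cheeger's Constant and the Spectral Gap

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, for every $n\ge1$ and every real $b\ge6$,*
$$k\ \ge\ \Gamma\,\min\Big\{\frac1{b^{n}},\ \frac{c\,2^n}{b^{n+1}}\Big\}.$$

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for every $n\ge1$ and every real $b\ge6$,*
$$1-\lambda_1\ \ge\ \frac{\Gamma}{b^{n}}\Big(1+Ce^{-cn}+C\,2^{-n/2}b\Big)^{-2}.$$

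The proof splits $S$ into two parts. Near the corners, the chain moves slowly, but almost every move leaves the corner region. Away from the corners, it moves exponentially more often, and this pays for the diffusion. We use standard facts from convex geometry, for which see Schneider (2014).

### 2.1. *Reduction to a geometric inequality*

Rescale so that $D=1$, and put $h=1/b\le1/6$. Let $\mu$ be the uniform probability measure on $S$, and let $N(x)=S\cap B(x,h)$. Define a symmetric measure $\nu$ on $S\times S$, and two functionals, by
$$d\nu=h^{-n}\mathbf 1_{\{|x-y|\le h\}}\,d\mu(x)\,d\mu(y),$$
$$J(A)=\nu(A\times A^c),\qquad \mathcal E(f)=\tfrac12\int(f(x)-f(y))^2d\nu .$$
The numerator in (1.1) is at least $g(b)|S|^2h^n\mathcal E(f)$, and $\operatorname{Var}_\pi f\le Q|S|\operatorname{Var}_\mu f$. It is therefore enough to prove
$$J(A)\ge\min\{1,\,c2^n/b\}\,\mu(A)\mu(A^c) \tag{2.1}$$
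for measurable $A\subset S$, and
$$\operatorname{Var}_\mu f\le\big(1+Ce^{-cn}+C2^{-n/2}b\big)^2\,\mathcal E(f) \tag{2.2}$$
for bounded measurable $f$.

Yuen's paths handle bounded dimensions. Let $m=\lceil b\rceil\le2b$ and $x_i=x+\frac im(y-x)$. The linear map $(x,y)\mapsto(x_{i-1},x_i)$ has determinant of modulus $m^{-n}$, and $|x_i-x_{i-1}|\le h$. Hence, for $p=1,2$,
$$\iint|f(x)-f(y)|^p\,d\mu\,d\mu\le m^{n+p}h^n\int|f(x)-f(y)|^p\,d\nu\le2^{n+p}b^p\int|f(x)-f(y)|^p\,d\nu .$$
For any absolute $n_0$, this gives (2.1) and (2.2) when $n<n_0$, after adjusting $c$ and $C$. In Sections 2.2–2.4 we therefore assume $n\ge n_0$, with $n_0$ sufficiently large.

Put $\Phi(x,r)=\mu(B(x,r))^{1/n}$. By the Brunn–Minkowski inequality, $\Phi$ is concave on $S\times[0,\infty)$. Also $\Phi(x,0)=0$ and $\Phi(x,1)=1$, and $\Phi(x,r)/r$ is nonincreasing in $r$. Define
$$\varphi(x)=\Phi(x,h)/h,\qquad M(x)=\varphi(x)^n=h^{-n}\mu(N(x)).$$
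Thus $\varphi$ is concave, $\varphi\ge1$, and
$$\varphi(x')\le(1+|x-x'|/h)\,\varphi(x)\qquad(x,x'\in S). \tag{2.3}$$

By Jung's theorem, there is $z\in S$ with $S\subset B(z,R)$, where $R=1/\sqrt2$. Put $S_t=(1-t)S+tz$. Suppose that $x=(1-t)x_0+tz$, with $x_0\in S$ and $0\le t\le h/R$, and let $r=h+(1-R)t$. For $v\in S$,
$$|(1-r)x_0+rv-x|=|(h-Rt)(v-x_0)+t(v-z)|\le h .$$
Consequently
$$(1-r)x_0+rS\subset N(x),\qquad\text{and}\qquad\varphi\ge1+(1-R)t/h\ \text{ on }S_t. \tag{2.4}$$

Finally, fix $\sigma=10^{-5}$ and $\varepsilon=0.99^n$, and let
$$G=\{x\in S:\varphi(x)\ge1+\sigma\},\qquad T=S\setminus G .$$
The set $G$ is a convex body, since it is closed, convex and contains $S_{h/R}$. We regard $T$ as the corner region.

### 2.2. *Near the corners*

**Lemma 2.3.** *If $U\subset\{\varphi\le1+2\sigma\}$ is measurable and has diameter at most $1.21h$, then $\mu(U)\le\varepsilon h^n$.*

**Proof.** We may assume that $U$ is compact and nonempty. Let $x$ be a point of $U$ nearest to $z$, and put $d=1.21h$ and $t=5h\le5/6$. For $x'\in U$, the inequality $|x'-z|\ge|x-z|$ gives $\langle x'-x,z-x\rangle\le d^2/2$. So for every $v\in S$,
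$$\langle x'-x,v-x\rangle\le dR+d^2/2 .$$
It follows that
$$\begin{aligned}
|(1-t)x'+tv-x|^2&\le(1-t)^2d^2+2t(1-t)(dR+d^2/2)+t^2\\
&=t^2+(1-t)(d^2+2tdR)\\
&\le t^2+10.03(1-t)h^2=:\rho^2 .
\end{aligned}$$
Thus $(1-t)U+tS\subset S\cap B(x,\rho)$, where $h\le\rho\le6h$. By Brunn–Minkowski and the monotonicity of $\Phi(x,r)/r$,
$$(1-t)\mu(U)^{1/n}+t\le\Phi(x,\rho)\le(1+2\sigma)\rho .$$
The square of the right side is at most $\rho^2+0.002h^2$. If $\mu(U)^{1/n}\ge0.99h$, the square of the left side is at least
$$t^2+(1-t)h^2\big(9.9+0.9801(1-t)\big)\ge t^2+10.06(1-t)h^2\ge\rho^2+0.005h^2 .$$
This is a contradiction. ∎

Define the *depth* of $x\in S$ by $\tau(x)=\max\{t\in[0,1]:x\in S_t\}$. Then $1-\tau(x)$ is the gauge of $S-z$ at $x-z$, so
$$1-\tau((1-t)x+tz)=(1-t)(1-\tau(x)). \tag{2.5}$$

Let $x\in T$. By (2.4), $\tau(x)<\sigma h/(1-R)\le4\sigma h$. Apply (2.4) with $t=\tau(x)$, and write
$$H(x)=(1-r)x_0+rS\subset N(x)$$
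for the resulting copy of $S$. Here $h\le r\le(1+\sigma)h$. Define $w(x)$ by $\mu(H(x))=(1+w(x))h^n$. Then
$$w(x)=\big(1+(1-R)\tau(x)/h\big)^n-1\ge\frac{n\tau(x)}{4h}. \tag{2.6}$$
For $y\in S$, put $H^*(y)=\{x\in T:y\in H(x)\}$.

**Lemma 2.4.** *Let $s\ge0$.*

*(a) For every $y\in S$,* $\ \mu(N(y)\cap\{\tau\le s\})\le(6ns/h)\,\mu(N(y))$.

*(b) If $U=H(x)\cap T$ with $x\in T$, or $U=H^*(y)$ with $y\in S$, then*
$$\mu(U)\le\varepsilon h^n,\qquad\mu(U\cap\{\tau\le s\})\le(2ns/h)\,\varepsilon h^n .$$

**Proof.** For a nonempty measurable $W\subset\{\tau\le s\}$, let $W^+$ be the set of points of $S$ at distance at most $h/n$ from $W$. For $0\le t\le h/n$, the set $W_t=(1-t)W+tz$ lies in $W^+$ and has measure $(1-t)^n\mu(W)\ge\mu(W)/2$. By (2.5), a point $y$ can belong to $W_t$ only if $t\in[\tau(y)-s,\tau(y)]$. Integrating in $t$ gives
$$\mu(W)\le(2ns/h)\,\mu(W^+). \tag{2.7}$$
Part (a) follows, because $\mu(B(y,h+h/n))\le e\,\mu(N(y))$.

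For (b), we first check that $U$ has diameter at most $1.201h$. This is clear for $H(x)\cap T$. If $x\in H^*(y)$, then $y=(1-r)x_0+rv$ for some $v\in S$, and
$$|y-(1-h)x-hv|=|(1-h)(x_0-x)+(r-h)(v-x_0)|\le\tau(x)+\sigma h\le5\sigma h .$$
So any $x,x'\in H^*(y)$ satisfy $(1-h)|x-x'|\le(1+10\sigma)h$. As $h\le1/6$, the claim follows.

By (2.3), and since $n\ge n_0$, the set $U^+$ satisfies the hypotheses of Lemma 2.3. That lemma and (2.7) give both estimates. ∎

### 2.3. *Away from the corners*

For a convex body $K$, let $C_P(K)$ be the least constant such that
$$\inf_{a\in\mathbf R}\|F-a\|_{L^p(K)}\le C_P(K)\,\|\nabla F\|_{L^p(K)}$$
for all Lipschitz $F$ and $p=1,2$. All norms below are taken with respect to $\mu$. We use two published results.

- $C_P(K)\le\frac12\operatorname{diam}K$. See Acosta and Durán (2004) for $p=1$, and Payne and Weinberger (1960) and Bebendorf (2003) for $p=2$.
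- Suppose that every 1-Lipschitz function on $K$ has mean absolute deviation from its median at most $\Delta$, under the uniform distribution. Then $C_P(K)\le C\Delta$. See Milman (2009, Theorems 1.5 and 2.4).

Put $V=2^{-n}\omega_n/|S|$. The isodiametric inequality gives $V\ge1$. The next proof adapts the midpoint argument of Arias-de-Reyna, Ball and Villa (1998).

**Lemma 2.5.** $C_P(S)\le C\sqrt{(1+\log V)/n}$.

**Proof.** Let $A_1,A_2\subset S$ be nonempty compact sets at distance at least $d$. For $a_i\in A_i$ and $v\in S$, the parallelogram law gives $|\frac12(a_1+a_2)-v|^2\le1-d^2/4$. Hence $\frac14A_1+\frac14A_2-\frac12S$ lies in a ball of radius $\frac12\sqrt{1-d^2/4}$. By Brunn–Minkowski,
$$|A_1|^{1/4}|A_2|^{1/4}|S|^{1/2}\le V|S|\,e^{-nd^2/8},$$
that is, $\mu(A_1)\mu(A_2)\le V^4e^{-nd^2/2}$. A 1-Lipschitz function therefore deviates from its median by $d$ or more with probability at most $4V^4e^{-nd^2/2}$. Integrate the minimum of this bound and $1$ over $d$, and apply Milman's theorem. ∎

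To use these inequalities we smooth $f$. Smoothing as a way of passing from a diffusion inequality to a Markov chain is developed in general by Andrieu and Power (2026). For bounded $f$ and $p=1,2$, put
$$u_p(x)=\Big(\frac1{\mu(N(x))}\int_{N(x)}|f(y)-f(x)|^p\,d\mu(y)\Big)^{1/p}.$$
Then $\int Mu_2^2\,d\mu=2\mathcal E(f)$. If $f=\mathbf 1_A$, then $\int Mu_1\,d\mu=2J(A)$.

**Lemma 2.6.** *For every $n\ge2$, there is a Lipschitz function $F$ on $S$ such that*
$$|F-f|\le4u_1,\qquad|\nabla F|\le20(n/h)\,u_1\quad\text{a.e.}$$
*Moreover, $|\nabla F(x)|\le20(\sqrt n/h)\,u_2(x)$ for a.e. $x$ with $B(x,h)\subset S$.*

**Proof.** Let $\chi(x,y)=\min\{1,\,n(1-|x-y|/h)_+\}$ and
$$F(x)=\frac{\int\chi(x,y)f(y)\,d\mu(y)}{\int\chi(x,y)\,d\mu(y)} .$$
The denominator is at least $(1-1/n)^n\mu(N(x))\ge\mu(N(x))/4\ge h^n/4$. So $F$ is Lipschitz and $|F-f|\le4u_1$.

Write $\theta=(y-x)/|y-x|$. For a unit vector $e$, differentiation under the integral gives
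$$|\partial_eF(x)|\le\frac{4n}{h\,\mu(N(x))}\int_{N(x)}|\langle\theta,e\rangle|\,|f(y)-F(x)|\,d\mu(y).$$
The normalized $L^p$ norm of $f-F(x)$ on $N(x)$ is at most $5u_p(x)$. This proves the first gradient bound. If $B(x,h)\subset S$, then $\langle\theta,e\rangle^2$ has average $1/n$ over $N(x)$, and Cauchy–Schwarz gives the second. ∎

**Lemma 2.7.** *Put $\beta_p=C(e^{-cn}+2^{-n/p}b)$, with suitable absolute constants $c,C$.*

*(a) For $f=\mathbf 1_A$, let $Z=\{x\in G:u_1(x)\ge1/12\}$. Then*
$$\min\{\mu(A\cap G),\,\mu(G\setminus A)\}\le\beta_1\int_ZM\,d\mu .$$

*(b) For bounded $f$,* $\ \inf_a\|f-a\|_{L^2(G)}\le\beta_2\,\mathcal E(f)^{1/2}$.

**Proof.** For (b), take $p=2$, $v=u_2$, and $F$ from Lemma 2.6. For (a), take $p=1$ and $v=\mathbf 1_{\{u_1\ge1/12\}}$, and replace $F$ by $\min\{1,(3F-1)_+\}$. If $u_1(x)<1/12$, this new function is constant near $x$, with value $f(x)$. In both cases, therefore,
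$$|F-f|\le Cv,\qquad|\nabla F|\le C(n/h)v,$$
and $|\nabla F(x)|\le C(\sqrt n/h)v(x)$ when $B(x,h)\subset S$.

Put $I=(\int_GMv^p\,d\mu)^{1/p}$. It suffices to show that
$$\inf_a\|f-a\|_{L^p(G)}\le C(e^{-cn}+2^{-n/p}b)\,I. \tag{2.8}$$
On $G$ we have $M\ge\Lambda:=(1+\sigma)^n$. Hence
$$\|f-F\|_{L^p(G)}\le C\Lambda^{-1/2}I,\qquad\|\nabla F\|_{L^p(G)}\le C(n/h)\Lambda^{-1/2}I. \tag{2.9}$$
If $h\ge\Lambda^{-1/4}$, then (2.8) follows from (2.9) and $C_P(G)\le1/2$.

Now let $h<\Lambda^{-1/4}$. Put $r=n^{-3}$ and $t=h/r$, so that $t\le1/(2n)$. We choose a point $y_0\in S$ and set $M_*=\mu(B(y_0,r))/r^n$. There are two cases.

*Case 1: $S$ contains a ball of radius $r$.* Let $y_0$ be its center. Then $M_*=\omega_n/|S|=2^nV$.

*Case 2: the inradius of $S$ is less than $r$.* The body $S+rB$ has inradius at most $2r$ and diameter $1+2r$. The volume of a convex body is at most its inradius times its surface area. Cauchy's projection formula and the isodiametric inequality in dimension $n-1$ bound the surface area, giving
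$$|S+rB|\le2r\cdot n\omega_n(\tfrac12+r)^{n-1}\le Cn^{-2}2^{-n}\omega_n .$$
The average of $\mu(B(y,r))$ over $y\in S+rB$ is $r^n\omega_n/|S+rB|$. Replacing $y$ by its nearest point in $S$ cannot decrease $\mu(B(y,r))$. So we can choose $y_0\in S$ with $M_*\ge cn^22^n$.

In both cases $M_*\ge2^n$. Since $h\le r$, we have $\varphi(y_0)\ge M_*^{1/n}\ge2$, so $y_0\in G$. The maps $\psi_s(x)=(1-s)x+sy_0$ therefore send $G$ into itself. Let $S'=\psi_t(S)$. By concavity,
$$\Phi(\psi_t(x),h)\ge(1-t)\Phi(x,0)+t\,\Phi(y_0,r)=hM_*^{1/n}.$$
Thus $M\ge M_*$ on $S'$, and in particular $S'\subset G$.

For $0\le s\le t$ we have $(1-s)^{-n}\le2$. Integrating along the segments $s\mapsto\psi_s(x)$, and using Minkowski's inequality and (2.9), we get
$$\|F-F\circ\psi_t\|_{L^p(G)}\le2t\,\|\nabla F\|_{L^p(G)}\le Cn^4\Lambda^{-1/2}I. \tag{2.10}$$
Since $S'$ is a shrunken copy of $S$,
$$\inf_a\|F\circ\psi_t-a\|_{L^p(G)}\le2\,C_P(S)\,\|\nabla F\|_{L^p(S')}. \tag{2.11}$$

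In Case 1, every $x\in S'$ satisfies $B(x,h)\subset S$. By Lemma 2.5, the right side of (2.11) is at most
$$C\sqrt{\frac{1+\log V}n}\cdot\frac{\sqrt n}h\,(2^nV)^{-1/p}I\le C\,2^{-n/p}b\,I .$$
In Case 2 we use $C_P(S)\le1/2$, and it is at most
$$C(n/h)(n^22^n)^{-1/p}I\le C\,2^{-n/p}b\,I .$$
Adding (2.10), (2.11) and the first estimate in (2.9) proves (2.8). ∎

### 2.4. *Proofs of the theorems*

**Proof of Theorem 2.1.** Write $J=J(A)$, $A_T=A\cap T$ and $A_G=A\cap G$. Since $J(A)=J(A^c)$, we may assume $\mu(A_G)\le\mu(G\setminus A)$. Lemma 2.7(a) then gives
$$\mu(A_G)\le\beta_1\int_ZM\,d\mu\le24\beta_1J. \tag{2.12}$$
Define
$$E=\{(x,y):x\in A_T,\ y\in H(x)\setminus A\},\qquad Y=J-\nu(E)\ge0,\qquad\Omega=\int_{A_T}w\,d\mu .$$

The pairs $(x,y)$ with $x\in A_T$ and $y\in H(x)$ have total $\nu$-measure $\mu(A_T)+\Omega$. Those not in $E$ are of three kinds, which we bound by Lemma 2.4(b) and (2.6).

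- *$y\in A_G$.* Integrating first over $x\in H^*(y)$ gives at most $\varepsilon\mu(A_G)$.
- *$y\in A_T$ and $\tau(y)\le\tau(x)$.* Integrating first over $y\in H(x)\cap T$ gives at most $\varepsilon\int_{A_T}(2n\tau/h)\,d\mu\le8\varepsilon\Omega$.
- *$y\in A_T$ and $\tau(x)<\tau(y)$.* Integrating first over $x\in H^*(y)$ gives at most $8\varepsilon\Omega$ in the same way.

Since $16\varepsilon\le1/2$, we obtain
$$J\ge\mu(A_T)+\tfrac12(Y+\Omega)-\varepsilon\mu(A_G). \tag{2.13}$$
With (2.12), this yields
$$\mu(A)\le J+(1+\varepsilon)\mu(A_G)\le(1+48\beta_1)J. \tag{2.14}$$

To reach the constant $1$, we bound $\mu(A_G)$ by $Y+\Omega$ rather than by $J$. Let $L=\{\tau\le h/(150n)\}$. By Lemma 2.4(a), $L$ occupies at most $1/24$ of each $N(x)$. So if $x\in Z$, at least $1/24$ of $N(x)$ consists of points $y\notin L$ with $\mathbf 1_A(y)\ne\mathbf 1_A(x)$. Hence
$$\int_ZM\,d\mu\le24\,\nu\{(x,y):x\in G,\ y\notin L,\ \mathbf 1_A(x)\ne\mathbf 1_A(y)\}.$$
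We split the pairs on the right.

- Pairs with $x\in A$ lie in $(A\times A^c)\setminus E$, because $x\in G$. They contribute at most $Y$.
- Pairs with $y\in A$ and $(y,x)\notin E$ contribute at most $Y$, by symmetry of $\nu$.
- The remaining pairs have $y\in A_T\setminus L$ and $x\in H(y)$. They contribute at most $\int_{A_T\setminus L}(1+w)\,d\mu\le601\,\Omega$, because $w\ge1/600$ on $T\setminus L$ by (2.6).

Therefore $\mu(A_G)\le15000\,\beta_1(Y+\Omega)$.

If $\beta_1\le1/60000$, then $\frac12(Y+\Omega)\ge2\mu(A_G)$, and (2.13) gives $J\ge\mu(A)$.

Suppose instead that $\beta_1>1/60000$. For $n\ge n_0$, the term $Ce^{-cn}$ in $\beta_1$ is at most $1/120000$. So $1+48\beta_1\le C2^{-n}b$, and (2.14) gives $J\ge c2^n\mu(A)/b$.

In both cases (2.1) holds. ∎

**Proof of Theorem 2.2.** By Lemma 2.7(b), after subtracting a constant from $f$ we have $\|f\|_{L^2(G)}\le\beta_2\,\mathcal E(f)^{1/2}$. Let
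$$E'=\{(x,y):x\in T,\ y\in H(x)\cap G\}\subset T\times G .$$
By Lemma 2.4(b), $\mu(H(x)\cap G)\ge(1-\varepsilon)h^n$ for $x\in T$, and $\mu(H^*(y))\le\varepsilon h^n$ for $y\in G$. The triangle inequality in $L^2(E',\nu)$ gives
$$\begin{aligned}
(1-\varepsilon)^{1/2}\|f\|_{L^2(T)}&\le\Big(\int_{E'}(f(x)-f(y))^2d\nu\Big)^{1/2}+\Big(\int_{E'}f(y)^2d\nu\Big)^{1/2}\\
&\le\mathcal E(f)^{1/2}+\varepsilon^{1/2}\|f\|_{L^2(G)} .
\end{aligned}$$
The last step uses that $T\times G$ and $G\times T$ are disjoint and contribute equally to $2\mathcal E(f)$. Hence
$$\|f\|_{L^2(S)}\le\|f\|_{L^2(T)}+\|f\|_{L^2(G)}\le(1+C\varepsilon+C\beta_2)\,\mathcal E(f)^{1/2},$$
which implies (2.2). ∎

### 2.5. *A bound with explicit constants*

The constant $c$ produced by the proof of Theorem 2.1 is extremely small, because $n_0$ is large. The following bound is not optimal, but it improves on Yuen's in moderate dimensions when $b$ is large.

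**Proposition 2.8.** *For $n\ge3$ and real $b\ge10$,*
$$k\ge\frac{\Gamma}{b^n\,\big(308+20\,n\,b\,(5/6)^n\big)} .$$

**Proof.** Let $f=\mathbf 1_A$ and $J=J(A)$, and take $F$ from Lemma 2.6. Since $M\ge1$, we have $\|f-F\|_1\le8J$.

Put $t_1=h/R$ and $\psi_t(x)=(1-t)x+tz$. The function $(1-t)(1+(1-R)t/h)$ is concave. It equals $1$ at $t=0$ and is at least $6/5$ at $t=t_1$. So it is at least $1+t/(5t_1)$ on $[0,t_1]$. By (2.4) and Lemma 2.6, for such $t$,
$$\int|\nabla F|\circ\psi_t\,d\mu=(1-t)^{-n}\int_{S_t}|\nabla F|\,d\mu\le\frac{40n}h\Big(1+\frac t{5t_1}\Big)^{-n}J .$$
Since $|x-z|\le R$ on $S$, integration in $t$ gives
$$\|F-F\circ\psi_{t_1}\|_1\le R\cdot\frac{40n}h\cdot\frac{5t_1}{n-1}\,J\le300J .$$
Also $C_P(S_{t_1})\le1/2$, so $\inf_a\|F\circ\psi_{t_1}-a\|_1\le20nb(5/6)^nJ$. Finally, $\mu(A)\mu(A^c)\le\inf_a\|f-a\|_1$. Adding the three estimates and using the reduction of Section 2.1 completes the proof. ∎

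For instance, when $n=100$ and $b=10^5$, this improves Yuen's bound by a factor of more than $300$.

## 3. Examples

Both examples are ball walks on a body of diameter $1$. That is, $\pi=\mu$ and $p_x(y)=\mathbf 1_{\{|x-y|\le h\}}/(\omega_nh^n)$ on $S$, with $h=1/b$. Here $\Gamma=g(b)/Q^2$, and the reduction of Section 2.1 is exact:
$$k=\frac\Gamma{b^n}\inf_A\frac{J(A)}{\mu(A)\mu(A^c)},\qquad1-\lambda_1=\frac\Gamma{b^n}\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\mu f}.$$

**Example 3.1. A cone.** Let $S=\{x:|x|\le1,\ x_1\ge\frac{\sqrt3}2|x|\}$. Any two points of $S$ subtend an angle of at most $60^\circ$ at the origin, so the diameter is $1$. Also $M(0)=1$. For $A=S\cap B(0,\eta)$, inequality (2.3) gives
$$J(A)\le\int_AM\,d\mu\le(1+\eta/h)^n\mu(A).$$
Letting $\eta\to0$, we get
$$1-\lambda_1\le k\le\Gamma b^{-n}.$$
Thus equality holds in Theorem 2.1 for this chain whenever $6\le b\le c2^n$.

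**Example 3.2. A ball.** Let $S=B(0,\frac12)$, and let $\xi$ be uniform on $B(0,h)$. Under $\mu$, the density of $x_1$ is at most $2\omega_{n-1}/\omega_n$. We also have
$$\mathbf E(\xi_1)_+=\frac{h\,\omega_{n-1}}{(n+1)\,\omega_n},\qquad\Big(\frac{\omega_{n-1}}{\omega_n}\Big)^2\le\frac{n+1}{2\pi}.$$
So the half-ball $A=\{x\in S:x_1<0\}$ satisfies
$$J(A)\le2^n\cdot\frac{2\omega_{n-1}}{\omega_n}\,\mathbf E(\xi_1)_+\le\frac{2^nh}\pi .$$
For $f(x)=x_1$, we have $\mathcal E(f)\le2^{n-1}h^2/(n+2)$ and $\operatorname{Var}_\mu f=1/(4(n+2))$. Hence
$$k\le\frac4\pi\,\Gamma\,2^nb^{-n-1},\qquad1-\lambda_1\le2\,\Gamma\,2^nb^{-n-2}.$$

Let $K(n,b)$ be the largest number such that $k\ge K(n,b)\,g(b)/Q^2$ for all chains as in Section 1.1. Define $K'(n,b)$ in the same way for $1-\lambda_1$. The two theorems and the two examples give the following.

**Corollary 3.3.** *For every $n\ge1$ and every real $b\ge6$,*
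$$\min\{b^{-n},\,c\,2^nb^{-n-1}\}\le K(n,b)\le\min\{b^{-n},\,\tfrac4\pi2^nb^{-n-1}\},$$
$$c\,\min\{b^{-n},\,2^nb^{-n-2}\}\le K'(n,b)\le\min\{b^{-n},\,2^{n+1}b^{-n-2}\}.$$
*In particular, $K(n,b)=b^{-n}$ for $6\le b\le c2^n$. Moreover, $b^nK'(n,b)\to1$ as $n\to\infty$, provided $b\ge6$ and $b=o(2^{n/2})$.*

**Remarks.**

1. For integers $b\le5$, Yuen's bound and Example 3.1 give $b^{-n}/5\le K(n,b)\le b^{-n}$. So $K(n,b)$ has order $\min\{b^{-n},2^nb^{-n-1}\}$ for all $n,b\in\mathbf N$, the whole range of Yuen's theorem.

2. For fixed $n$ and $b\to\infty$, Example 3.2 shows that the exponent $n+1$ cannot be lowered. In that regime the improvement is the factor of order $2^n$.

3. We have not determined the exact value of $K(n,b)$ outside the range $6\le b\le c2^n$, nor whether $K'(n,b)$ is exactly $b^{-n}$ in a corresponding range.
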